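# Mirror Online Conformal Prediction with Unknown Feedback Probabilities: Learnability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction compensates for intermittent feedback by dividing each observed error by the probability of observing it. In deployment, this probability is often an unknown function of the input. This work determines when calibration remains possible on arbitrary data sequences, given only a class that contains this function and a positive lower bound on its values. Long-term coverage and sublinear regret can be attained together if and only if the class is learnable from i.i.d. data. The feedback probabilities need not be predictable online. Up to logarithmic factors, the optimal polynomial rate is that of the classical Rademacher complexity, which can be much faster than the rate at which the probabilities can be estimated. For classes with finitely many values, we determine the minimax error of every class at every horizon, again up to logarithmic factors. The upper bounds are attained by a mirror descent scheme that revises its estimates of past errors at several time scales.

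## I. Introduction

A deployed predictor seldom controls when its mistakes are reported. A localization system receives reference positions more often in some places than in others, and a diagnosis is verified more often for some patients than for others. If difficult inputs are also rarely reported, prediction sets can appear calibrated on the observed rounds while failing on the full sequence.

*Online conformal prediction* (OCP) adjusts a threshold so that the long-term error frequency meets a target on any data sequence [1]. *Intermittent adaptive conformal inference* (I-ACI) handles missing feedback through importance weights [2]. *Intermittent mirror OCP* (IM-OCP), due to Wang, Zecchin, and Simeone [3], adds a prior through a mirror map and controls both coverage and regret. Both schemes require the exact feedback probabilities.

Recent work leaves this requirement largely in place. Skalse et al. [4] obtain labels with a fixed probability. Tu and Giesecke [5] prove long-term coverage for feedback missing completely at random, and show that some assumption on the feedback is necessary. Qiao et al. [6] obtain minimax coverage rates for known probabilities. Their doubly robust scheme, DR-OCP, also accepts estimated probabilities, but its guarantee contains a product of prediction errors that need not vanish on arbitrary sequences.

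We ask how much must be known about the feedback. Suppose that it arrives with probability $\pi(X_t)$, where the *mechanism* $\pi$ is an unknown member of a class $\Pi$. Our contributions, compared with earlier work in Table I, are as follows.

- *Retrospective mirror OCP (RM-OCP):* We give a scheme whose coverage error and regret are bounded in terms of classical Rademacher complexity. It retains the prior-based mirror map of IM-OCP, and it never forecasts a feedback probability.
- *A characterization for every class:* Calibration is possible exactly when the fat-shattering dimension of $\Pi$ is finite at every scale. The polynomial rate of RM-OCP is optimal for every class. The sequential dimensions that govern adversarial online learning [7] may be infinite.
- *Minimax error at every horizon:* For finite-valued classes, the minimax cumulative error is $\sqrt T+\max m\sqrt k$ up to logarithmic factors. The maximum is over shattered trees with $k$ levels and $m$ inputs per node, with $mk\le T$.

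**Table I. Comparison with the state of the art**

| | I-ACI [2] | IM-OCP [3] | DR-OCP [6] | RM-OCP |
|---|---|---|---|---|
| Knowledge of feedback probabilities | exact | exact | forecasts | a class |
| Forecast errors enter the bound | no | no | yes | no |
| Prior through a mirror map | no | yes | no | yes |
| Constant memory | yes | yes | no | no |

## II. Background

### A. Online Calibration with an Unknown Mechanism

Fix a target $\alpha\in(0,1)$, a horizon $T\ge2$, a floor $p>0$, and a nonempty class $\Pi$ of functions $\mathcal X\to[p,1]$. All four are known to the learner. At round $t$, the learner sees $X_t$, chooses $r_t\in\mathbb R$, and outputs
$$\mathcal C_t=\{y:s(X_t,y)\le r_t\}.$$
The true score $r_t^*=s(X_t,Y_t)$ is normalized to lie in $[0,1]$, and the miscoverage indicator is $E_t=\mathbb 1\{r_t^*>r_t\}$. As in [3], the sequence $(X_t,r_t^*)_{t\le T}$ is arbitrary and fixed in advance. The input may include the time index.

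The feedback indicators $\mathrm{obs}_t$ are independent Bernoulli variables with means $p_t=\pi(X_t)$, for an unknown $\pi\in\Pi$. After acting, the learner sees $\mathrm{obs}_t$, and it sees $E_t$ if $\mathrm{obs}_t=1$. Our lower bounds hold even if it then sees $r_t^*$.

With the quantile loss $\ell(r,r^*)=(\alpha-\mathbb 1\{r<r^*\})(r-r^*)$, define
$$\mathrm{MisCov}(T)=\Big|\frac1T\sum_{t=1}^TE_t-\alpha\Big|,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big[\ell(r_t,r_t^*)-\ell(u^*,r_t^*)\big],$$
where $u^*\in[0,1]$ is a best fixed threshold in hindsight. Both quantities count the unobserved rounds.

Coverage alone can be met by alternating between empty and full sets. We therefore study the two criteria of [3] jointly, through the minimax value
$$V_T=\inf_{\text{algorithms}}\ \sup_{\pi\in\Pi,\ (X_t,r_t^*)_{t\le T}}\ \max\big\{T\,\mathbb E[\mathrm{MisCov}(T)],\ \mathbb E[\mathrm{Reg}(T)]\big\}.$$
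Algorithms may be randomized.

### B. Intermittent Mirror Online Conformal Prediction

Let $R:\mathbb R\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth. Write $\mathcal M=R'$ and $\mathcal B_R(u,v)=R(u)-R(v)-\mathcal M(v)(u-v)$. For example, [3] encodes a score prior with distribution function $F$ and bounded density by $\mathcal M(r)=F(r)-(1-\alpha)+\mu r$.

Let $g_t=\alpha-E_t$, which is a subgradient of $\ell(\cdot,r_t^*)$ at $r_t$. With a constant step size $\eta$, IM-OCP plays
$$r_t=\mathcal M^{-1}\Big(\mathcal M(r_1)-\eta\sum_{s<t}g_s\frac{\mathrm{obs}_s}{p_s}\Big).\tag{1}$$

One could try to replace $p_s$ by a forecast, but good forecasts may not exist. Suppose that $\pi$ takes one of two values, according to the side of an unknown cutoff on which $X_t$ falls. Inputs generated by bisection can make the $p_t$ independent and uniform over these values. They are then unpredictable even from their exact past values.

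### C. Complexity of a Class of Mechanisms

For independent uniform signs $\varepsilon_i$, let
$$\rho_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{\pi\in\Pi}\Big|\sum_{i=1}^n\frac{\varepsilon_i}{\pi(x_i)}\Big|$$
be the classical Rademacher complexity of the importance weights.

The *fat-shattering dimension* $\mathrm{fat}(\gamma)$ is the supremum of the integers $N$ for which there are inputs $x_1,\dots,x_N$ and numbers $c_1,\dots,c_N$ with the following property. For each $\xi\in\{\pm1\}^N$, some $\pi_\xi\in\Pi$ satisfies $\xi_i(\pi_\xi(x_i)-c_i)\ge\gamma$ for all $i$. Finiteness at every $\gamma>0$ characterizes distribution-free agnostic learnability from i.i.d. data [8], [9].

Suppose now that all mechanisms take values in a finite set $\mathcal P$. For $\mathcal U\subseteq\Pi$, define the depth $k_m(\mathcal U)$ recursively:

- $k_m(\emptyset)=-1$, and $k_m(\mathcal U)\ge0$ if $\mathcal U\ne\emptyset$.
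- For $k\geq0$, we have $k_m(\mathcal U)\ge k+1$ if there are inputs $x_1,\dots,x_m$ and values $a_i<b_i$ such that, for every $q\in\prod_i\{a_i,b_i\}$, the class $\{\pi\in\mathcal U:\pi(x_i)=q_i\text{ for all }i\}$ has depth at least $k$.

Write $k_m=k_m(\Pi)$. For two-valued classes, $k_m$ counts the levels of the $m$-VCL trees of Bousquet et al. [10]. In that case $k_1$ is the Littlestone dimension, and $k_m\ge1$ exactly when $m$ is at most the VC dimension.

## III. Retrospective Mirror Online Conformal Prediction (RM-OCP)

Once a block of rounds has ended, all its inputs are known. Estimating its number of errors is then a fixed-design problem. RM-OCP solves this problem on blocks of every scale and combines the answers.

### A. Algorithm Development

Let $J=\lceil\log_2T\rceil$. A *block of level $j$* is a set $I=\{a2^j+1,\dots,(a+1)2^j\}$ with an integer $a\ge0$, and we write $j(I)=j$. For every block $I\subseteq\{1,\dots,T\}$ of level below $J$, we estimate $G_I=\sum_{t\in I}g_t$.

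*1) Retrospective imputation.* Number the rounds of a completed block $1,\dots,n$, and set
$$F_i(z_1,\dots,z_i)=\mathbb E_\varepsilon\sup_{\pi\in\Pi}\Big|\sum_{l\le i}\frac{z_l}{\pi(X_l)}+\sum_{i<l\le n}\frac{\varepsilon_l}{\pi(X_l)}\Big|.$$
Replay the block in order, computing
$$v_i=\frac{F_i(z_{<i},1)-F_i(z_{<i},-1)}2,\qquad \hat E_i=\mathbb 1\{v_i>0\},\qquad z_i=\mathrm{obs}_i\,(E_i-\hat E_i).\tag{2}$$
The estimate is $\hat G_I=\sum_i(\alpha-\hat E_i)$.

This rule makes the weighted sum of residuals small for all candidate mechanisms at once. That such a property removes selection bias is the universal adaptability principle of Kim et al. [11]. The potential $F_i$ comes from prediction with static experts [12], and the sign rule is a form of defensive forecasting [13].

*2) Threshold update.* Let $\mathcal D_t$ be the partition of $\{1,\dots,t-1\}$ into blocks given by the binary expansion of $t-1$, as in tree-based counters [14]. Fix $r_1\in[0,1]$ and positive weights $w_0,\dots,w_{J-1}$ summing to one. With $\kappa_j=\sum_{i>j}w_i$, play
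$$r_t=\mathcal M^{-1}\Big(\mathcal M(r_1)-\eta\sum_{I\in\mathcal D_t}\hat G_I\Big)-\frac\eta\mu\sum_{I\in\mathcal D_t}\kappa_{j(I)}\hat G_I.\tag{3}$$

The first term is (1) with retrospective estimates. It jumps when blocks merge, because the estimate for a block need not equal the sum of the estimates for its halves. The second term gives shorter blocks larger steps. This creates negative terms in the regret that pay for the jumps.

*3) Summary.*

> **Algorithm 1: RM-OCP**
>
> **Input:** $\alpha$, $\Pi$, $R$, $r_1$, $\eta$, and $(w_j)$.
>
> For $t=1,\dots,T$:
> 1. Observe $X_t$, compute $r_t$ from (3), and return $\mathcal C_t$.
> 2. Record $\mathrm{obs}_t$ and $\mathrm{obs}_tE_t$.
> 3. For each block $I$ of level below $J$ that ends at $t$, compute $\hat G_I$ from (2).

Unlike IM-OCP, the scheme stores past data and requires optimization over $\Pi$. Our results concern statistical rather than computational optimality.

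### B. Theoretical Guarantees

All proofs are in the Appendix. We start with a deterministic property of (3), which allows biased and mutually inconsistent estimates.

**Lemma 1.** *For any estimates, let $S=\sum_I(\hat G_I-G_I)^2/w_{j(I)}$. The thresholds (3) satisfy*
$$\max_{t\le T}\Big|\sum_{s\le t}(E_s-\alpha)\Big|\le\frac L\eta+\Big(1+\frac L\mu\Big)(1+\sqrt S),$$
$$\mathrm{Reg}(T)\le\frac{\mathcal B_R(u^*,r_1)}\eta+\frac\eta\mu(T+2S).$$

Applying the lemma to the estimates (2) gives the coverage and regret of RM-OCP.

**Theorem 1.** *Let*
$$H_j=\sqrt{\lfloor T/2^j\rfloor}\,\big(\rho_{2^j}+\sqrt{2^j/p}\big),\qquad H=\sum_{j<J}H_j.$$
*With $w_j=H_j/H$ and $\eta=\mu/H$, for every data sequence and every $\pi\in\Pi$,*
$$\mathbb E\max_{t\le T}\Big|\sum_{s\le t}(E_s-\alpha)\Big|\le\frac{5L}\mu H,\qquad \mathbb E[\mathrm{Reg}(T)]\le\Big(3+\frac{\mathcal B_R(u^*,r_1)}\mu\Big)H.\tag{4}$$
*In particular,*
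$$V_T\le5H\le5J\big(\sqrt2\,\rho_T+\sqrt{T/p}\big).$$

The converse applies to all algorithms. Write $\tau=\min\{\alpha,1-\alpha\}/4$.

**Theorem 2.** *Every class satisfies $V_T\ge c_\alpha\sqrt T$, where $c_\alpha>0$ depends only on $\alpha$. Moreover, for every $\gamma>0$ and every integer $1\le N\le\mathrm{fat}(\gamma)$,*
$$V_T\ge\frac{\tau\gamma}4\min\Big\{T,\ \frac N{\log_2^2(3NT^4)}\Big\}-2.\tag{5}$$

Together, these theorems characterize the classes that permit calibration. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$.

**Corollary 1.** *For every class $\Pi$:*

1. *$V_T=o(T)$ if and only if $\mathrm{fat}(\gamma)<\infty$ for every $\gamma>0$. Otherwise, $V_T=\Omega(T)$.*
2. *For constants $c,C>0$ depending only on $\alpha$ and $p$,*
$$\frac{c\,\rho_T}{\log^{7/2}T}\le\max_{2\le n\le T}\sqrt{T/n}\;V_n\le C\rho_T\log T.$$
3. *For every $\theta\in[1/2,1)$, we have $V_T=\tilde O(T^\theta)$ if and only if $\rho_T=\tilde O(T^\theta)$.*

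At a single horizon, it also matters how often the learner's uncertainty about the mechanism can be renewed. The depths $k_m$ measure this.

**Theorem 3.** *Suppose that $\Pi$ takes values in a finite set $\mathcal P\subset(0,1]$, and let*
$$\Lambda_T=\max_{1\le m\le T}m\sqrt{\min\{k_m,\lfloor T/m\rfloor\}}.$$
*For constants $c,C>0$ depending only on $\alpha$ and $\mathcal P$, and for all $T\ge2$,*
$$c\,(\sqrt T+\Lambda_T)\le V_T\le C\,(\sqrt T+\Lambda_T)\log^{5/2}T.$$
*The upper bound is attained by (3) with the estimates of Appendix E.*

All our lower bounds remain valid if $\mathbb E[\mathrm{MisCov}(T)]$ is replaced by the weaker criterion $|\mathbb E[T^{-1}\sum_tE_t]-\alpha|$ of [3].

Finally, the assumption that the inputs are fixed in advance cannot be dropped.

**Proposition 1.** *There is a class with $V_T=O(\sqrt T\log T)$ whose minimax value is at least $\tau T/16$ when the inputs may depend on past feedback and scores.*

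## IV. Examples

We evaluate the rates for models of feedback in localization, the application considered in [3]. Throughout, $\alpha$, $p<1$, and $\mathcal P$ are fixed, with $|\mathcal P|\ge2$.

### A. Known and Unknown Regions

In the experiment of [3], the feedback probability is constant within each building. Consider $d\le T$ known regions, each with an unknown probability in $\mathcal P$. A path in a shattered tree can use each region only once, so $k_m=\lfloor d/m\rfloor$. Theorem 3 gives
$$V_T=\tilde\Theta(\sqrt T+d).$$

Suppose instead that the probability is $b$ on an unknown halfspace of $\mathbb R^d$ and $a<b$ elsewhere. The VC dimension is $d+1$, so $k_m=0$ for $m>d+1$. The halfspaces $\{x:\langle v,x\rangle\ge1\}$ induce independent cutoffs on the positive coordinate axes. Bisecting these cutoffs in parallel gives $k_d=\infty$. Hence, for $d\le T$,
$$V_T=\tilde\Theta(\sqrt{dT}).$$

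With two probability values, these classes have almost the same VC dimension, yet their rates differ polynomially. The second class permits calibration although its Littlestone dimension is infinite.

### B. Monotone and Smooth Mechanisms

Suppose that the probability is an arbitrary nondecreasing function of received signal strength. The numbers $c_i$ of consecutive shattered inputs must differ by at least $2\gamma$, so $\mathrm{fat}(\gamma)\le1+1/(2\gamma)$. The entropy bound (9) below gives $\rho_T=O(\sqrt T)$. Thus
$$c\sqrt T\le V_T\le C\sqrt T\log T.$$
The lower bound also holds for a known mechanism, so not knowing it costs at most one logarithm.

For functions on $[0,1]^d$ that are Hölder continuous with exponent $\beta\in(0,1]$ and constant one, $\mathrm{fat}(\gamma)\asymp\gamma^{-d/\beta}$ as $\gamma\to0$. Theorem 1 with (9), and Theorem 2 with $N=T$, give
$$V_T/T=\tilde\Theta\big(T^{-\min\{1/2,\ \beta/d\}}\big).$$
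This is polynomially faster than the minimax rate $T^{-\beta/(2\beta+d)}$ for estimating $\pi$, even with i.i.d. inputs [15]. For a Lipschitz function of position in the plane, calibration has rate $\tilde\Theta(T^{-1/2})$, whereas estimation has rate $T^{-1/4}$.

## V. Conclusion

On arbitrary fixed sequences, OCP can replace known feedback probabilities by a class of mechanisms exactly when that class is statistically learnable. The reason is that errors need only be estimated after they occur, and a multiscale mirror update tolerates the revisions. We have determined the optimal polynomial rate for every class, and the minimax error at every horizon for finite-valued classes. The exact logarithmic factors, the optimal dependence on $p$, and the memory needed for these rates remain open.

## Appendix

### A. Proof of Lemma 1

Put $\lambda=\eta/\mu$, $Z_t=\sum_{s\le t}g_s$, and $e_I=\hat G_I-G_I$. Extend time to $2^J$ by setting $g_t=0$ for $t>T$, and $e_I=0$ for unfinished blocks. A block $I$ belongs to $\mathcal D_t$ exactly when it is the left half of a block whose right half $I'$ contains $t$. Sums involving $I'$ run over such pairs.

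Define
$$\varphi(z)=\mathcal M^{-1}(\mathcal M(r_1)-\eta z),\qquad \Phi(z)=\int_0^z\varphi.$$
The difference quotients of $\varphi$ lie in $[-\lambda,-\eta/L]$. With $R^*$ the convex conjugate of $R$, we have $\eta\Phi(z)=R^*(\mathcal M(r_1))-R^*(\mathcal M(r_1)-\eta z)$. The Fenchel–Young inequality therefore gives
$$\Phi(z)-uz\le\mathcal B_R(u,r_1)/\eta.\tag{6}$$

*Regret.* Let $c_t^j$ be the sum of $e_I$ over the blocks $I\in\mathcal D_t$ of level at least $j$, and put
$$A_j=\sum_t\big[\Phi(Z_t+c_t^j)-\Phi(Z_{t-1}+c_t^j)\big].$$
The first term of (3) is $\varphi(Z_{t-1}+c_t^0)$. Since $\varphi$ is $\lambda$-Lipschitz and $|g_t|\le1$,
$$\sum_tg_t\,\varphi(Z_{t-1}+c_t^0)\le A_0+\lambda T/2.$$

The summands of $A_j$ and $A_{j+1}$ differ only on right halves $I'=\{a+1,\dots,b\}$ of level $j$. On such a block, $c_t^{j+1}$ is a constant $c$, and $c_t^j=c+e_I$. By telescoping, the block contributes
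$$\int_{Z_a}^{Z_b}\big[\varphi(z+c+e_I)-\varphi(z+c)\big]\,dz\le\lambda|e_I||G_{I'}|$$
to $A_j-A_{j+1}$. Since $A_J=\Phi(Z_T)$,
$$\sum_tg_t\,\varphi(Z_{t-1}+c_t^0)\le\Phi(Z_T)+\frac{\lambda T}2+\lambda\sum_I|e_I||G_{I'}|.\tag{7}$$

Let $Q_j$ be the sum of $G_I^2$ over all blocks of level $j$. Then $Q_0\le T$ and $2\sum_{j(I)=j}G_IG_{I'}=Q_{j+1}-Q_j$. The contribution of the second term of (3) to $\sum_tg_tr_t$ is thus
$$-\lambda\sum_I\kappa_{j(I)}(G_I+e_I)G_{I'}\le\frac\lambda2\sum_{j<J}w_j(Q_0-Q_j)+\lambda\sum_I|e_I||G_{I'}|.\tag{8}$$

Add (7) and (8), and use $2|e_I||G_{I'}|\le w_jG_{I'}^2/2+2e_I^2/w_j$ at level $j$. The terms $-w_jQ_j/2$ absorb the squares of the block sums, leaving
$$\sum_tg_tr_t\le\Phi(Z_T)+\lambda(T+2S).$$
By convexity, $\mathrm{Reg}(T)\le\sum_tg_t(r_t-u^*)$. Now apply (6).

*Coverage.* By Cauchy–Schwarz, $\sum_{I\in\mathcal D_t}|e_I|\le\sqrt S$. Put
$$z^*=L/\eta+\sqrt S+(L/\mu)(1+\sqrt S).$$
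Suppose that $t$ is the first round with $Z_t>z^*+1$. Then $g_t>0$, $Z_{t-1}>z^*$, and $Z_{t-1}-Z_s>-1$ for every $0\le s<t$.

For each $i$, the blocks of $\mathcal D_t$ of level below $i$ form a possibly empty suffix of $\{1,\dots,t-1\}$. Hence
$$\sum_{I\in\mathcal D_t}\kappa_{j(I)}G_I=\sum_iw_i\sum_{I\in\mathcal D_t:\,j(I)<i}G_I\ge-1.$$
It follows that
$$r_t<\varphi(z^*-\sqrt S)+\lambda(1+\sqrt S)\le r_1-1\le0.$$
Then $E_t=1$ and $g_t<0$, a contradiction.

Symmetrically, a first round with $Z_t<-z^*-1$ has $r_t>r_1+1\ge1$. Then $g_t=\alpha>0$, again a contradiction. Thus $|Z_t|\le z^*+1$ for all $t$. ∎

### B. Proof of Theorem 1

Fix a block of length $n$. The function $F_i$ is convex in its last argument, and its average over the arguments $\pm1$ is $F_{i-1}$. Since $|z_i|\le1$,
$$F_i(z_{\le i})\le F_{i-1}(z_{<i})+v_iz_i.$$
Rule (2) ensures $v_iz_i\le0$. Therefore $|\sum_iz_i/p_i|\le F_n(z)\le F_0\le\rho_n$ on every sample path. Now write
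$$e_I=\sum_i(E_i-\hat E_i)=\sum_i\frac{z_i}{p_i}+\sum_i\Big(1-\frac{\mathrm{obs}_i}{p_i}\Big)(E_i-\hat E_i).$$
Both $E_i$ and $\hat E_i$ are determined by the fixed data sequence and by earlier feedback indicators. The last sum is therefore a martingale with second moment at most $n/p$. Hence
$$\mathbb E e_I^2\le(\rho_n+\sqrt{n/p})^2,\qquad \mathbb E\sum_{j(I)=j}e_I^2\le H_j^2.$$

It follows that $\mathbb ES\le H^2$. Since $H\ge\sqrt T$ and $L\ge\mu$, Lemma 1 yields (4). Taking $R(r)=r^2/2$ gives $V_T\le5H$.

To bound $H$, we use Khintchine's inequality $\mathbb E|\sum_ia_i\varepsilon_i|\ge\|a\|_2/\sqrt2$ [16]. Repeat each of $n$ inputs $k$ times. The sum of the $k$ signs attached to one input is distributed as a uniform sign times an independent magnitude, whose mean is at least $\sqrt{k/2}$. Jensen's inequality gives
$$\rho_{kn}\ge\sqrt{k/2}\,\rho_n.$$
It also shows that $\rho_n$ is nondecreasing. Taking $n=2^j$ and $k=\lfloor T/n\rfloor$ gives $H_j\le\sqrt2\rho_T+\sqrt{T/p}$. ∎

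### C. Proof of Theorem 2

We draw the mechanism and the data before the interaction starts. A lower bound for such a random instance implies the same bound for some fixed instance. Let $\bar r_t$ be $r_t$ clipped to $[0,1]$. Clipping does not increase the loss.

*Step 1: binary scores.* For $r\in[0,1]$ and $r^*\in\{0,1\}$, we have $\ell(r,r^*)=(1-\alpha)r^*+r(\alpha-r^*)$. Put $D=\sum_t(r_t^*-\alpha)$. Comparison with the thresholds $0$ and $1$ gives
$$\mathrm{Reg}(T)\ge\sum_t\bar r_t(\alpha-r_t^*)+\max\{D,0\}.$$
If each score has conditional mean $\alpha$ given the learner's information, then
$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac12\mathbb E|D|.\tag{$*$}$$
For independent Bernoulli($\alpha$) scores, Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}$. This proves $V_T\ge c_\alpha\sqrt T$.

*Step 2: an invisible perturbation.* We correlate scores with feedback probabilities, following lower bounds for missing data [17], [18]. Let $q$ be uniform on $\{a,b\}$, where $0<a<b\le1$. Set $h=b$ if $q=a$, and $h=-a$ if $q=b$. Then
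$$|h|\le1,\qquad \mathbb E[qh]=0,\qquad \mathbb Eh=(b-a)/2.$$
Given $q$, draw $\mathrm{obs}\sim\mathrm{Bernoulli}(q)$, and independently draw a score $r^*$ with law $\nu+h\zeta$. Here $\nu$ is a probability measure and $\zeta$ is a signed measure of total mass zero. The law of $(\mathrm{obs},\mathrm{obs}\cdot r^*)$ does not depend on $\zeta$. However, the score has marginal law $\nu+(b-a)\zeta/2$.

*Step 3: extracting a cube.* The exact values of the shattering functions could reveal information about $\xi$. We prevent this with the counting method of [8], [9].

Put $K=T^2$ and $M=3NK^2$. Round each $\pi_\xi(x_i)$ up to a multiple of $1/K$. Consider triples $(A,a,b)$, where $A\subseteq\{1,\dots,N\}$, and $a,b$ assign rounded values to its elements. A family $\mathcal F\subseteq\{\pm1\}^N$ *carries* the triple if every sign pattern on $A$ extends to some $\xi\in\mathcal F$ whose rounded value at each $i\in A$ is $a_i$ when $\xi_i=-1$ and $b_i$ when $\xi_i=1$.

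We claim that a family of size at least $M^k$ carries at least $2^k$ triples. For $k=0$, use the empty triple. For $k\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of members. Label each pair by a coordinate $i$ where its signs differ, and by the rounded values there of its negative and positive members. At least $M^{k-1}$ pairs share a label.

The negative members of these pairs form a family $\mathcal F_-$, and the positive members form a family $\mathcal F_+$. Every triple carried by either family avoids $i$ and is carried by $\mathcal F$. Every triple carried by both yields another triple carried by $\mathcal F$, obtained by adding $i$. The count for $\mathcal F$ is thus at least the sum of the two counts, and induction proves the claim.

There are at most $(1+NK^2)^l\le M^l$ triples with $|A|\le l$. Taking $k=\lfloor N/\log_2M\rfloor$, we find that the full family carries a triple with
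$$|A|\ge N/\log_2^2M-1.$$
If $|A|\le1$ or $\gamma\le1/T$, the right side of (5) is negative. Otherwise, put $n=\min\{|A|-1,T\}$ and relabel $n+1$ elements of $A$ as $0,\dots,n$. For these elements, $b_i-a_i\ge2\gamma-1/K\ge\gamma$.

*Step 4: two experiments.* For $1\le i\le n$, draw $q_i$ independently and uniformly from $\{a_i,b_i\}$. Choose a mechanism with these rounded values, and with rounded value $a_0$ at $x_0$. Present $x_1,\dots,x_n$, followed by copies of $x_0$ with score $1/2$.

In experiment $\sigma\in\{\pm1\}$, draw the first $n$ scores as in Step 2, with
$$\nu=\tfrac{1-\alpha}2\delta_0+\tfrac12\delta_{1/2}+\tfrac\alpha2\delta_1,\qquad \zeta=\sigma\tau(\delta_1-\delta_0),$$
where $\delta_x$ is a point mass. The choice of $\tau$ makes all probabilities nonnegative. Define
$$U=\sum_t(E_t-\alpha),\qquad W=\sum_t\big[\ell(\bar r_t,r_t^*)-\ell(\tfrac12,r_t^*)\big]\le\mathrm{Reg}(T).$$

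First suppose that feedback is generated with the rounded probabilities. The rounds are then independent. By Step 2, each $r_t$ has the same law in both experiments, and it is independent of $r_t^*$.

Let $y=\sum_{i\le n}\Pr\{0\le r_i<1\}$. At round $i\le n$, a threshold in $[0,1)$ has miscoverage probabilities that differ by $\tau(b_i-a_i)$ between the experiments. In all other cases they are equal. Thus
$$\mathbb E_+U-\mathbb E_-U\ge\tau\gamma y.$$
For $i\le n$, the expected loss has slope at most $-\tau$ on $(0,1/2)$ and at least $\tau$ on $(1/2,1)$. The later terms of $W$ are nonnegative. Hence
$$\mathbb E_\pm W\ge\tau(n-y)/2.$$
If $y\ge n/2$, one experiment has $|\mathbb EU|\ge\tau\gamma n/4$. Otherwise, both have $\mathbb EW\ge\tau n/4\ge\tau\gamma n/4$.

Finally, couple the true and rounded feedback so that they differ anywhere with probability at most $T/K=1/T$. Each of $U$ and $W$ ranges over an interval of length at most $T$, so its expectation changes by at most one. Therefore $V_T\ge\tau\gamma n/4-1$. Since $n\ge\min\{T,N/\log_2^2M\}-2$, this proves (5). ∎

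### D. Proof of Corollary 1

Constants here depend only on $\alpha$ and $p$. Mendelson and Vershynin [19] prove the following for any class bounded by one and any probability measure. The logarithm of its $L_2$ covering number at radius $\gamma\in(0,1)$ is at most $C\log(2/\gamma)$ times its fat-shattering dimension at scale $c\gamma$.

The class $\{p/\pi:\pi\in\Pi\}$ is bounded by one, and its dimension at scale $\gamma$ is at most $\mathrm{fat}(p\gamma)$. Dudley's entropy integral thus gives, for $0<\delta\le1$,
$$\rho_T\le C\Big(\delta T+\sqrt T+\sqrt T\int_\delta^1\sqrt{\mathrm{fat}(c\gamma)\log(2/\gamma)}\,d\gamma\Big).\tag{9}$$

*Part 1.* If all the dimensions are finite, (9) gives $\rho_n=o(n)$. Moreover,
$$\frac HT\le\sum_{j<J}\sqrt{\frac{2^j}T}\Big(\frac{\rho_{2^j}}{2^j}+\frac1{\sqrt{p2^j}}\Big).$$
The bracket tends to zero with $j$. The geometric weights have a bounded sum, and each tends to zero with $T$. Hence $H=o(T)$. Conversely, if $\mathrm{fat}(\gamma)=\infty$, letting $N\to\infty$ in (5) gives $V_T\ge\tau\gamma T/4-2$.

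*Part 2.* Khintchine's inequality gives $\rho_n\ge\sqrt{n/2}$, and Appendix B gives $\sqrt{T/n}\,\rho_n\le2\rho_T$. The upper bound now follows from Theorem 1.

For the lower bound, let $A=\max_{2\le n\le T}V_n/\sqrt n$, so that $A\ge c_\alpha$. For $\gamma\le1$, put $n=\min\{\mathrm{fat}(\gamma),T\}$. Then
$$\gamma\sqrt n\le CA\log^2T.$$
This is trivial for $n\le1$, and otherwise follows from (5) with horizon $n$ and $N=n$.

Consequently, $\mathrm{fat}(\gamma)\le C^2A^2\gamma^{-2}\log^4T$ whenever $\gamma>CA\log^2T/\sqrt T$. Apply (9) with $\delta=\min\{1,C'A\log^2T/\sqrt T\}$ and $C'$ sufficiently large. This gives $\rho_T\le C''A\sqrt T\log^{7/2}T$.

*Part 3.* This follows from Part 2, because $n^{\theta-1/2}$ is nondecreasing. ∎

### E. Proof of Theorem 3

By enlarging $\mathcal P$ if needed, assume that $K=|\mathcal P|\ge2$. Take $p=\min\mathcal P$, and let $\gamma_0$ be the smallest gap in $\mathcal P$.

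**Lower bound.** Take $k\le k_m$ with $mk\le T$. Follow a uniformly random path through a shattered tree with $k$ levels, presenting the $m$ inputs of each node as a batch. Choose a mechanism consistent with the path.

Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. In batch $l$, generate binary scores as in Step 2 of Appendix C, with
$$\nu=\mathrm{Bernoulli}(\alpha),\qquad \zeta=\frac{\sigma_l\tau\gamma_0}{b_i-a_i}(\delta_1-\delta_0).$$
Fill the remaining rounds with a fixed input and independent Bernoulli($\alpha$) scores.

Given all earlier batches and $\sigma_l$, the rounds of batch $l$ are independent, and the law of their observations does not depend on $\sigma_l$. Thus $\sigma_l$ stays uniform given the learner's information throughout that batch. Every score therefore has conditional mean $\alpha$, and $(*)$ applies. On the other hand,
$$\mathbb E[D\mid\sigma_1,\dots,\sigma_k]=\frac{\tau\gamma_0m}2\sum_l\sigma_l.$$
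The inequalities of Jensen and Khintchine give $\mathbb E[\mathrm{Reg}(T)]\ge\tau\gamma_0m\sqrt{k/2}/4$. Maximize over $m$ and $k$, and combine this with $V_T\ge c_\alpha\sqrt T$.

**Upper bound.** Fix a level, with block length $n$. We estimate the vector $p_I=(p_t)_{t\in I}$ on its successive blocks. For each $m\in\{1,2,4,\dots,n\}$ with $k_m<\infty$, put $M=(TK^2)^m$ and run Steps 1 and 2. Step 1 adapts the expert construction of [20] to the trees of [10].

*Step 1: experts with short lists.* A *hint* specifies $m$ rounds of one block and a value in $\mathcal P$ for each. An *expert* is a sequence of at most $k_m$ hints. There are at most $(1+(TK)^m)^{k_m}\le M^{k_m}$ experts.

Given an expert and a block $I$, let $\mathcal U$ consist of the mechanisms that agree with its hints in earlier blocks. If $\mathcal U\ne\emptyset$, its list is
$$\mathcal L=\big\{q\in\mathcal P^I:\ k_m(\mathcal U|q_A)=k_m(\mathcal U)\text{ for all }A\subseteq I,\ |A|=m\big\},\tag{10}$$
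where $\mathcal U|q_A$ imposes $\pi(X_t)=q_t$ for $t\in A$. If $\mathcal U$ or this set is empty, use a list with one fixed vector. The lists depend only on the inputs seen so far.

No projection of (10) onto $m$ coordinates contains a product of $m$ two-element sets, since this would imply $k_m(\mathcal U)\ge k_m(\mathcal U)+1$. Natarajan's lemma [21] bounds the size of any subset of $\mathcal P^n$ with this property by $(nK^2)^m$. Hence $|\mathcal L|\le M$.

Define a *true expert* inductively. Whenever $p_I$ is not in (10), give the expert the correct values on a set $A$ that witnesses the failure. Each such hint lowers $k_m(\mathcal U)$ and keeps $\pi$ in $\mathcal U$, so at most $k_m$ hints are needed. On every other block, the list of this expert contains $p_I$.

*Step 2: aggregation.* Write $\mathrm{RSS}(q)=\sum_{t\in I}(\mathrm{obs}_t-q_t)^2$. All experts start with weight one. After block $I$, each expert proposes a minimizer of $\mathrm{RSS}$ in its list.

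Let $\theta$ be the smallest number such that the experts with $\mathrm{RSS}\le\theta$ hold at least a fraction $1/(MT)$ of the weight. Draw one of these experts in proportion to its weight, and call its proposal $q^{(m)}$. Then multiply by $M$ the weight of every expert with $\mathrm{RSS}<\theta$.

The total weight grows by a factor of at most $1+1/T$ per block. It never exceeds $eM^{k_m}<M^{k_m+1}$, so the true expert's weight is multiplied at most $k_m$ times.

Call a block *$m$-good* if the true expert has neither a hint nor a weight increase there. On such a block,
$$\mathrm{RSS}(q^{(m)})\le\theta\le\mathrm{RSS}(p_I).\tag{11}$$
If $k_m=\infty$, call no block $m$-good. In either case, at most $2\min\{k_m,\lfloor T/m\rfloor\}$ blocks fail to be $m$-good.

*Step 3: selecting $m$.* For fixed $q$, Hoeffding's lemma shows that
$$Y(q)=\exp\big(\mathrm{RSS}(p_I)-\mathrm{RSS}(q)+\tfrac12\|q-p_I\|_2^2\big)$$
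has conditional mean at most one, given the earlier blocks. The probability of drawing an expert is at most $MT$ times its normalized weight before the block. Summing over the experts and their lists gives $\mathbb EY(q^{(m)})\le M^2T$.

Put $\mathrm{pen}_m=\log(M^2T^5)$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$, all blocks and all $m$ in use satisfy
$$\tfrac12\|q^{(m)}-p_I\|_2^2\le\mathrm{RSS}(q^{(m)})+\mathrm{pen}_m-\mathrm{RSS}(p_I).\tag{12}$$

Let $\hat q$ be the proposal that minimizes $\mathrm{RSS}(q^{(m)})+\mathrm{pen}_m$. If no $m$ is in use, choose any $\hat q\in\mathcal P^I$. Let $N_I$ count the coordinates where $\hat q$ differs from $p_I$. By (11) and (12), every $m$-good block satisfies
$$N_I\le2\,\mathrm{pen}_m/\gamma_0^2\le Bm,$$
where $B=C\log T\ge1$.

If $N_I>B$, there is a power of two $m$ with $Bm<N_I\le2Bm$. Since $N_I\le n$, we have $m<n$, and the block is not $m$-good. On the event (12), therefore,
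$$\sum_IN_I^2\le B^2T+8B^2\sum_{m=1,2,4,\dots,n}m^2\min\{k_m,\lfloor T/m\rfloor\}\le B^2(T+8J\Lambda_T^2).$$
The sum is always at most $T^2$, so the complementary event adds at most one to its expectation.

*Step 4: calibration.* Use $\hat G_I=\sum_{t\in I}g_t\,\mathrm{obs}_t/\hat q_t$. Then
$$|e_I|\le\Big|\sum_{t\in I}g_t\Big(\frac{\mathrm{obs}_t}{p_t}-1\Big)\Big|+\frac{N_I}p.$$
The sum is a martingale with second moment at most $n/p$. At every level $j$,
$$\mathbb E\sum_{j(I)=j}e_I^2\le C(T+\Lambda_T^2)\log^3T.$$
With $w_j=1/J$, we obtain $\mathbb ES\le H^2$ for $H=C'(\sqrt T+\Lambda_T)\log^{5/2}T\ge\sqrt T$. Lemma 1, with $R(r)=r^2/2$ and $\eta=1/H$, gives $V_T\le5H$. ∎

### F. Proof of Proposition 1

On $[0,1]$, take the constant mechanism $1/2$ and all mechanisms $\frac14+\frac12\mathbb 1\{x\ge c\}$. These are nondecreasing, so Section IV-B gives $V_T=O(\sqrt T\log T)$.

In the first experiment, draw the $q_t$ independently and uniformly from $\{1/4,3/4\}$. Let $X_t$ bisect the interval of cutoffs consistent with $q_1,\dots,q_{t-1}$, and choose a mechanism consistent with all the $q_t$. Generate the scores as in Step 4 of Appendix C, with $\sigma=1$.

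In the second experiment, use the constant mechanism and independent scores with law $\nu$. After round $t$, draw a fictitious $q_t$ from its conditional law in the first experiment given $(\mathrm{obs}_t,\mathrm{obs}_tr_t^*)$. Use these values for the same bisection.

By Step 2 of Appendix C, the triples $(q_t,\mathrm{obs}_t,\mathrm{obs}_tr_t^*)$ are i.i.d. with the same law in both experiments. Thus $r_t$ has the same law in both, and it is independent of $r_t^*$.

Let $y=\sum_t\Pr\{0\le r_t<1\}$. As in Appendix C, the expected error counts differ by $\tau y/4$, and the expected regret is at least $\tau(T-y)/2$. Considering $y\ge T/2$ and $y<T/2$ separately gives the bound $\tau T/16$. ∎
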